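# Optimal Asymptotic Approximation Bounds for Resilient Constrained Optimization on Robust Digraphs with Corrupted Agents and Links

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study constrained optimization by synchronous agents, each of which may receive false data on up to $F$ incoming edges, from adversarial neighbors or corrupted links. On complete graphs with $F$ adversarial agents, it is known that a scalar solution can be confined between the minimizers of sums of $n-2F$ regular objectives. We prove such a bound on every $(2F+1)$-robust directed graph, with $n-2F$ replaced by the size of the smallest nonempty set that is not $(2F+1)$-reachable. For scalar convex objectives, the bound is attained almost surely, in the limit, by anonymous agents that keep one scalar state, toss private coins and know nothing about the graph. No algorithm that tolerates these attacks can improve the size of the sums or weaken the graph condition, even with identifiers, unlimited memory and knowledge of the graph. A second, exhaustive algorithm gives the same bound coordinatewise for continuous objectives on compact sets in any dimension. We also find the exact worst-case loss among algorithms that are correct when all objectives coincide. The results are asymptotic, and we do not claim that the algorithms are efficient.**

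## I. Introduction

In distributed optimization, $n$ agents with private objectives $f_i$ exchange messages over a graph in order to minimize $\sum_i f_i$ over a common constraint set $X$ [2]. One adversarial agent suffices to take control of the standard algorithms [3]. The natural goal under attack is

$$\min_{x\in X} f_{V_r}(x),\qquad\text{where } f_\Omega=\sum_{i\in\Omega}f_i \tag{1}$$

and $V_r$ is the unknown set of regular agents. Problem (1) can be solved exactly only if the objectives are redundant [8]. Resilient methods are therefore judged by their approximation guarantees.

Methods built on mean-subsequence-reduced (MSR) filters [4], [5] work on incomplete graphs, but guarantee little there. In [3], the states approach the convex hull of the individual minimizers. In [7, Theorem 2], the agents optimize a weighted sum in which a certain number of weights exceed a threshold, but the threshold is at least exponentially small in $n$. Neither guarantee prevents one atypical regular agent from dictating the outcome.

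Much more is known on complete graphs [1], [6]. Kaheni, Usai and Franceschelli [1] bound the outcome by the smallest and the largest minimizer of the *unweighted* sums $f_\Omega$, where $\Omega$ ranges over sets of $n-2F$ regular agents. They leave other graphs to future work. This raises the question that we answer: *on an arbitrary directed graph, what is the best bound of this kind, and what resources do the agents need to attain it?*

The obstacle is that equal weights normally come from doubly stochastic matrices, a property that filtering destroys. Existing alternatives need additional structure. Relaying needs identifiers and redundant routes [12], [13], and the error bounds for robust gossip need undirected graphs with a spectral condition [11]. For vector variables, the consensus guarantees of [9], [10] need connectivity that grows with the dimension.

We allow $F$ corrupted incoming edges at each regular agent. Our contributions are as follows.

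- For scalar convex problems, we give an anonymous randomized algorithm with one state per agent. It attains the bound of [1] asymptotically on every $(2F+1)$-robust graph, with $n-2F$ replaced by a graph parameter $q$. The corrupted links and the robust graph may change in every round (Theorem 1).
- For continuous, possibly nonconvex objectives on compact subsets of $\mathbb R^d$, an exhaustive algorithm attains the bound coordinatewise, with the same $q$ and the same graph condition (Theorem 2).
- We prove that $q$, the graph condition and the resulting bound on the loss are exactly optimal. This holds among all algorithms that, under these attacks, find the minimizer when all regular objectives coincide (Theorem 3). Lower bounds in terms of $F$-local sets were given earlier in [3].

In this attack model, identifiers, relaying and knowledge of the graph thus add nothing to these worst-case guarantees. Private coins do matter for anonymous agents, as Section VI shows.

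Our first algorithm combines two known devices. Its acceptance rule is a first-order version of the factorized Metropolis filter [14]. Products of individual probabilities are also used to optimize sums in [15]. Refusals spread by the threshold rule of certified propagation [16]. The new observation is that, at low temperature, the refusals that this rule must ignore cost exactly the slack in the bound of [1] (Lemma 5).

## II. Preliminaries

Let $G=(V,E)$ be a directed graph without self-loops on $V=\{1,\dots,n\}$, where $(j,i)\in E$ means that $i$ hears $j$. We write $[a]_+=\max\{a,0\}$ and denote the projection onto a closed interval $X$ by $P_X$.

*Definition 1 ([4]):* A set $S\subseteq V$ is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside $S$. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

*Definition 2:* $q(G)$ is the smallest size of a nonempty set that is not $(2F+1)$-reachable.

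In the terminology of [3], $n-q(G)$ is the largest size of a $2F$-local proper subset of $V$. A complete graph with $n>2F$ has $q(G)=n-2F$.

We use three MSR-type updates. Suppose that agent $i$ holds $y_i\in\mathbb R$, broadcasts it, and receives one number on each incoming edge. Missing or malformed messages are replaced by a default value. Put

$$\begin{aligned}\underline y_i&=\min\{y_i,\ \text{the $(F+1)$-th smallest number received}\},\\ \overline y_i&=\max\{y_i,\ \text{the $(F+1)$-th largest number received}\},\end{aligned}$$

with $\underline y_i=\overline y_i=y_i$ if there are at most $F$ incoming edges. In a *lower round*, every regular agent replaces $y_i$ by $\underline y_i$. In an *upper round* it uses $\overline y_i$, and in a *middle round* it uses $(\underline y_i+\overline y_i)/2$.

## III. Problem statement and main results

The agents operate in synchronous rounds and share the round number. They are split into adversarial agents $V_a$ and regular agents $V_r\neq\emptyset$.

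A *pattern* is a pair $(E,E_a)$ consisting of an edge set $E$ and a subset $E_a$ of *corrupted* edges. We require that $E_a$ contain all edges of $E$ that leave $V_a$, and that at most $F$ corrupted edges enter each regular agent. The other edges are *reliable*. In particular, reliable edges start at regular agents.

An *attack* consists of $V_a$ and a nonempty set of patterns. In each round the attacker selects one of these patterns and decides what each corrupted edge delivers. It knows the objectives, the algorithm and the entire past, but not future coin tosses. The usual $F$-total and $F$-local Byzantine models are special cases with a single pattern.

*Definition 3:* A nonempty set $C\subseteq V_r$ is *closed* for a pattern if each of its members has at most $F$ reliable incoming edges from outside $C$. A *quorum* is a subset of $V_r$ that contains a closed set of some pattern of the attack. We denote the smallest size of a quorum by $q$.

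The set $V_r$ is always a quorum. Closed sets play the role of the source components of reduced graphs in [5], [7].

*Assumption 1:* For each pattern of the attack, any two closed sets intersect.

*Lemma 1:* A graph $G$ is $(2F+1)$-robust if and only if Assumption 1 holds for all attacks on $G$. The minimum of $q$ over these attacks is $q(G)$.

*Proof:* A member of a closed set has at most $F$ reliable and $F$ corrupted edges from outside the set. Hence closed sets are not $(2F+1)$-reachable. Conversely, take one nonempty set, or two disjoint ones, that are not $(2F+1)$-reachable. Let $V_a=\emptyset$. At each member, corrupt $F$ of the edges that come from outside its set, or all of them if there are fewer. The chosen sets are then closed. ■

For a given attack, Assumption 1 can be weaker than robustness. Take a complete graph with $n\ge 3F+1$, at most $F$ adversarial agents and no other corrupted edges. Then Assumption 1 holds and $q=|V_r|-F\ge n-2F$.

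Following [1], define

$$x_m=\min\bigcup_{\Omega}\operatorname*{argmin}_{x\in X}f_\Omega(x),\qquad x_M=\max\bigcup_{\Omega}\operatorname*{argmin}_{x\in X}f_\Omega(x), \tag{2}$$

where $\Omega$ ranges over the quorums. For vectors, the minimum and maximum are taken coordinatewise. The *loss* of a point $x\in X$ is

$$\ell(x)=\frac{1}{|V_r|}\Big(f_{V_r}(x)-\min_X f_{V_r}\Big).$$

We treat the scalar convex problem first.

*Assumption 2:* $X\subseteq\mathbb R$ is a nonempty closed interval. Each regular objective $f_i:\mathbb R\to\mathbb R$ is convex and has a nonempty bounded set of minimizers over $X$.

On $X$, such a function strictly decreases to the left of its minimizers and strictly increases to their right. Hence each $f_\Omega$ has a nonempty compact set of minimizers, and (2) is well defined. The objectives need not be differentiable or Lipschitz.

Algorithm 1 uses step sizes $c(k)>0$ and inverse temperatures $\theta(k)\ge0$ such that

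$$\sum_k c(k)^2<\infty,\qquad\theta(k)\to\infty,\qquad\sum_k c(k)e^{-a\theta(k)}=\infty\ \text{ for all }a\ge0. \tag{3}$$

One choice is $c(k)=k^{-2/3}$ and $\theta(k)=\sqrt{\ln k}$.

---

**Algorithm 1: Resilient optimization by random vetoes (agent $i$)**

1. Initialization: choose $x_i\in X$.
2. **For** each epoch $k=1,2,\dots$, perform Steps 3–7.
3. Take $d_i\in\partial f_i(x_i)$. With probability $e^{-\theta(k)[d_i]_+}$, *accept* the move $x_i\leftarrow P_X[x_i+c(k)]$.
4. Run $k$ lower rounds on $x_i$.
5. Take $d_i\in\partial f_i(x_i)$. With probability $e^{-\theta(k)[-d_i]_+}$, *accept* the move $x_i\leftarrow P_X[x_i-c(k)]$.
6. Run $k$ upper rounds on $x_i$.
7. Run $k$ middle rounds on $x_i$.

---

All coin tosses are independent, and an agent that does not accept keeps its state. The agents do not know $n$, $q$ or their out-degrees. Let $x_i(k)$ denote the state at the start of epoch $k$.

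***Theorem 1:*** *Let Assumptions 1 and 2 and condition (3) hold. Under Algorithm 1, $x_i(k)-x_j(k)\to0$ for all $i,j\in V_r$, and almost surely*

$$x_m\le\liminf_{k\to\infty}x_i(k)\le\limsup_{k\to\infty}x_i(k)\le x_M\qquad\text{for all }i\in V_r .$$

***Corollary 1:*** *Under the hypotheses of Theorem 1, almost surely every limit point $\bar x$ of a regular state has the following properties.*

*(i) For each $1\le s\le q$, it lies between the smallest and the largest minimizer over $X$ of the sums of $s$ distinct regular objectives.*

*(ii) If all quorum sums have the same minimizers over $X$, then $\bar x$ solves (1).*

*(iii) If $\sup_X f_i-\inf_X f_i\le D$ for all $i\in V_r$, then $\ell(\bar x)\le(1-q/|V_r|)D$.*

*Proof:* (i) A quorum sum $f_\Omega$ is a positive multiple of the sum of the $f_{\Omega'}$ over all $\Omega'\subseteq\Omega$ with $|\Omega'|=s$. It therefore strictly decreases to the left of all their minimizers and strictly increases to the right of them.

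(ii) In this case $[x_m,x_M]$ is the solution set of (1).

(iii) Let $x^\star$ solve (1), and suppose by symmetry that $x^\star\le\bar x\le x_M$. Choose a quorum $\Omega$ such that $x_M$ minimizes $f_\Omega$. Convexity gives $f_\Omega(\bar x)\le f_\Omega(x^\star)$. Each of the at most $|V_r|-q$ other regular agents satisfies $f_i(\bar x)-f_i(x^\star)\le D$. ■

On a complete graph, part (i) with $s=n-2F$ is the bound of [1], applied to limit points. We do not claim that the states settle at one point of $[x_m,x_M]$.

If the agents may use unlimited memory, then dimension and convexity play no role.

***Theorem 2:*** *Let Assumption 1 hold, let $X\subset\mathbb R^d$ be nonempty and compact, and let the regular objectives be continuous with $\max_X f_i-\min_X f_i\le D$. There is an anonymous randomized algorithm, in which an agent knows only $F$, $X$ and its own objective, that outputs points $x_i(k)\in\mathbb R^d$ and $x_i'(k)\in X$ in each epoch. Almost surely, all regular agents have the same outputs in all sufficiently late epochs, and:*

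*(a) every limit point $\bar x$ of $x_i(k)$ satisfies $x_m\le\bar x\le x_M$ coordinatewise, and $x_i(k)\in X$ if $X$ is a box;*

*(b) $\limsup_k\ell(x_i'(k))\le(1-q/|V_r|)D$.*

For the converse, we allow the program of an agent to depend on its identity and on the whole graph. The agent may use private coins, unlimited memory and arbitrary messages. We call an algorithm *consistent on $G$* if it has the following property under every attack on $G$: when all regular agents have the same smooth convex objective, with a unique minimizer $z$ over $X$, their outputs converge to $z$ almost surely. Any algorithm that always confines its outputs between minimizers of sums of regular objectives is consistent.

***Theorem 3:*** *Let $X=[0,1]^d$. Consider an algorithm that is consistent on $G$, and any attack on $G$. For each statement below, there are smooth convex objectives and a strategy of the attacker for which it holds almost surely.*

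*(i) If $q<|V_r|$, some regular output converges to a point that lies, in every coordinate, strictly below all minimizers of all sums of $q+1$ regular objectives.*

*(ii) Given $0<\varepsilon\le D$, each objective varies by at most $D$ on $X$, and some regular output converges to a point with loss at least $(1-q/|V_r|)D-\varepsilon$.*

*(iii) If Assumption 1 fails, the regular agents do not reach consensus.*

By Lemma 1, it follows that $(2F+1)$-robustness is the exact graph condition and that $q(G)$ is the exact replacement for $n-2F$.

## IV. Proof of Theorem 1

We begin with three properties of the rounds. They hold even when the pattern changes from one round to the next. Lemmas 2 and 4 follow the standard analysis of MSR filters [4], [5].

*Lemma 2:* After a lower, upper or middle round, all regular values lie between the smallest and the largest regular value before the round.

*Proof:* One of the $F+1$ smallest numbers received by $i$ arrives on a reliable edge. Hence $\underline y_i$ is at least the smallest regular value. Likewise, $\overline y_i$ is at most the largest one. Finally, $\underline y_i\le y_i\le\overline y_i$. ■

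*Lemma 3:* Let $u\in\mathbb R$. If $\{i\in V_r:y_i>u\}$ is not a quorum, then all regular values are at most $u$ after $n$ or more lower rounds. If $\{i\in V_r:y_i<u\}$ is not a quorum, then all are at least $u$ after $n$ or more upper rounds.

*Proof:* Lower rounds never increase a value, so the set of regular agents above $u$ can only shrink. While this set is nonempty, it is not closed for the current pattern, since otherwise the initial set would be a quorum. Some member therefore receives $F+1$ values that are at most $u$, and leaves the set. The second claim is symmetric. ■

The *spread* is the difference between the largest and the smallest regular value.

*Lemma 4:* Under Assumption 1, $n$ or more middle rounds multiply the spread by at most $1-2^{-n}$.

*Proof:* Let $m<M$ be the initial extreme values and put $\varepsilon_t=2^{-t-1}(M-m)$. After $t$ rounds, let $H_t$ be the set of regular agents above $M-\varepsilon_t$, and $L_t$ the set of those below $m+\varepsilon_t$. These sets are disjoint.

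Suppose that $i\notin H_t$, or that $i$ has $F+1$ reliable edges from outside $H_t$. Then $\underline y_i\le M-\varepsilon_t$. Since $\overline y_i\le M$, we get $i\notin H_{t+1}$. Thus $H_{t+1}\subseteq H_t$, and the inclusion is strict unless $H_t$ is empty or closed for the current pattern. The same holds for $L_t$.

By Assumption 1, the two sets are not both closed. So $|H_t|+|L_t|$ strictly decreases while both are nonempty, and one of them is empty at $t=n-1$. The spread is then at most $M-m-\varepsilon_{n-1}$. By Lemma 2, it does not grow afterwards. ■

The next lemma converts the condition $x<x_m$ into a comparison of two acceptance probabilities.

*Lemma 5:* Let $a_i\in\mathbb R$, $i\in V_r$, satisfy $\sum_{i\in\Omega}a_i<0$ for every quorum $\Omega$. Then

$$\alpha:=\sum_{i\in V_r}[a_i]_+\ <\ \beta:=\min_{\Omega\text{ quorum}}\ \sum_{i\in\Omega}[-a_i]_+ .$$

*Proof:* Let $\Omega$ attain $\beta$. The set $\Omega'=\Omega\cup\{i\in V_r:a_i>0\}$ is also a quorum, and $\sum_{i\in\Omega'}a_i=\alpha-\beta$. ■

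*Proof of Theorem 1:* Let $m(k)$ and $M(k)$ be the extreme regular states at the start of epoch $k$. By Lemma 2, all regular states stay in $X\cap[m(k)-c(k),\,M(k)+c(k)]$ during this epoch. For $k\ge n$, Lemma 4 gives

$$M(k+1)-m(k+1)\le(1-2^{-n})\big(M(k)-m(k)+2c(k)\big).$$

Since $c(k)\to0$, the spread tends to zero at a deterministic rate. This proves consensus.

We now prove that $\liminf m(k)\ge x_m$. This is immediate if $x_m$ is the left endpoint of $X$. Otherwise, fix $z\in X$ with $z<x_m$, and fix $\varepsilon>0$. Let $a_i$ be the right derivative of $f_i$ at $z$. For each quorum $\Omega$ there is a point $w>z$ with $f_\Omega(w)<f_\Omega(z)$, so convexity gives $\sum_{i\in\Omega}a_i<0$. Take $\alpha<\beta$ from Lemma 5. Choose $k_0\ge n$ such that, for all $k\ge k_0$,

$$M(k)-m(k)+c(k)\le\varepsilon,\qquad 2^ne^{-(\beta-\alpha)\theta(k)}\le\tfrac12 . \tag{4}$$

Call epoch $k$ *low* if $k\ge k_0$ and $m(k)\le z-\varepsilon$. Throughout a low epoch, all regular states are at most $z$.

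*Progress in a low epoch.* For every $k$, let $A_k$ be the indicator that all regular agents accept in Step 3. Let $B_k$ be the indicator that the regular agents who accept in Step 5 form a quorum.

In a low epoch we have $m(k)+c(k)\in X$. By Lemma 2, the smallest regular state $m'$ after Step 4 therefore satisfies $m'\ge m(k)+c(k)A_k$. Step 5 lowers this minimum by at most $c(k)$, and only agents that accept can fall below $m'$. If $B_k=0$, the agents below $m'$ do not form a quorum, so by Lemma 3 all regular states are at least $m'$ after Step 6. Steps 6 and 7 never lower the minimum. Hence

$$m(k+1)\ge m(k)+c(k)(A_k-B_k). \tag{5}$$

*Expected progress.* Let $\mathcal F_k$ be the history up to the start of epoch $k$. Subgradients of a convex function are monotone, so in a low epoch $d_i\le a_i$ in both Step 3 and Step 5. Conditionally on everything that precedes either step, the agents decide independently. A union bound over the at most $2^n$ quorums gives

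$$\mathbb E[A_k\mid\mathcal F_k]\ge e^{-\alpha\theta(k)},\qquad \mathbb E[B_k\mid\mathcal F_k]\le2^ne^{-\beta\theta(k)}. \tag{6}$$

Define the martingale

$$W(k)=\sum_{j<k}c(j)\big(A_j-B_j-\mathbb E[A_j-B_j\mid\mathcal F_j]\big).$$

Its increments are at most $2c(j)$ in absolute value. By (3), it is bounded in $L^2$ and so converges almost surely. From (4)–(6), every low epoch satisfies

$$m(k+1)\ge m(k)+\tfrac12c(k)e^{-\alpha\theta(k)}+W(k+1)-W(k). \tag{7}$$

*Passing to the limit.* Fix an outcome for which $W$ converges. If all late epochs were low, then (7) and (3) would give $m(k)\to\infty$, a contradiction. So $m(s)>z-\varepsilon$ for infinitely many $s$.

For a sufficiently late low epoch $k$, let $s<k$ be the last such index. Then $m(s+1)\ge z-\varepsilon-c(s)$, and the epochs $s+1,\dots,k-1$ are low. Summing (7) over them gives

$$m(k)\ge z-\varepsilon-c(s)-|W(k)-W(s+1)|.$$

As $k\to\infty$ we have $s\to\infty$, and the last two terms vanish. Thus $\liminf m(k)\ge z-\varepsilon$ almost surely. Letting $z\uparrow x_m$ and $\varepsilon\downarrow0$ along sequences proves the lower bound.

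For the upper bound, fix $z\in X$ with $z>x_M$, and apply Lemma 5 to the negatives of the left derivatives at $z$. Exchange the roles of Steps 3 and 5 in the definitions of $A_k$ and $B_k$. In late epochs with $M(k)\ge z+\varepsilon$, we then obtain (6) and $M(k+1)\le M(k)-c(k)(A_k-B_k)$ in the same way. The martingale argument gives $\limsup M(k)\le x_M$. ■

*Remark 1:* The drift in (7) is guaranteed only once $\theta(k)\ge(n+1)\ln2/(\beta-\alpha)$, and it can be exponentially small. The proof gives no useful bound on the running time for large networks.

## V. Proofs of Theorems 2 and 3

We first turn the rounds into a vote. It uses private coins to reach exact agreement, as in [17], [18].

In a *vote* with parameters $k$ and $J$, each regular agent starts with a bit $y_i$ and runs $k$ lower rounds. It then repeats the following $J$ times: run $k$ middle rounds, and replace $y_i$ by a random bit with mean $y_i$. The final bit is its result. By Lemma 2, the regular values stay in $[0,1]$.

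*Lemma 6:* Let Assumption 1 hold, let $k\ge n$, and put $\pi=2^{-n(n+1)}$.

1. If all regular agents start with 1, all their results are 1.
2. If the regular agents that start with 1 do not form a quorum, all regular results are 0.
3. In every case, the regular results agree with probability at least $1-(1-\pi)^J$.

*Proof:* A bit held by all regular agents is preserved by every later step. This gives the first claim, and together with Lemma 3 it gives the second. After $k$ middle rounds the spread is at most $1-2^{-n}$. So either all regular values are at least $2^{-n-1}$, or all are at most $1-2^{-n-1}$. In both cases, the next rounding is unanimous with conditional probability at least $\pi$. ■

*Proof of Theorem 2:* Put $g_i=f_i-\min_Xf_i$. For each $k$, fix an ordered finite set $X_k\subseteq X$ such that every point of $X$ is within distance $1/k$ of it.

*The algorithm.* In epoch $k$, agent $i$ forms a *record* $r_i$. The record consists of a uniformly random label from $\{1,\dots,2^k\}$ and the table

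$$\tau_i(x)=\min\{k,\ \lfloor kg_i(x)\rfloor/k\},\qquad x\in X_k.$$

All records belong to a finite set $R_k$ that every agent knows. For each subset $p\subseteq R_k$, in a fixed order, the agents hold a vote with parameters $k$ and $J=k|R_k|$. Agent $i$ starts with 1 exactly when $r_i\in p$.

Each agent collects the sets with result 1 in a list $\mathcal L$, which always contains $R_k$. For a real function $h$ on the subsets of $R_k$, define

$$\operatorname{val}(h)=\max_{p\in\mathcal L}\ \min_{p'\in\mathcal L}\ h(p\cap p').$$

This is akin to the exhaustive comparison of subsets that a trusted server performs in [19].

Let $\tau_p$ be the sum of the tables of the records in $p$, with $\tau_\emptyset=0$. Let $\xi(p)$ be the first minimizer of $\tau_p$ in $X_k$. The $j$-th coordinate of the output $x_i(k)$ is $\operatorname{val}(\xi_j)$. The output $x_i'(k)$ is the first minimizer in $X_k$ of $U(x)=\operatorname{val}(p\mapsto\tau_p(x))$.

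*Agreement.* Two regular labels coincide with probability at most $n^22^{-k}$. By Lemma 6, for $k\ge n$ the regular lists differ with probability at most $\big(2(1-\pi)^k\big)^{|R_k|}$. Both bounds are summable in $k$. By the Borel–Cantelli lemma, almost surely the labels are distinct and the lists are equal in all late epochs. We consider only such epochs. The regular outputs then agree.

*The basic inequality.* For $\Omega\subseteq V_r$, let $p_\Omega=\{r_i:i\in\Omega\}$, and put $p^\star=p_{V_r}$. By Lemma 6, $p^\star\in\mathcal L$. The same lemma shows that each $p\in\mathcal L$ satisfies $p\cap p^\star=p_\Omega$ for some quorum $\Omega$. Take $p=p^\star$ to bound $\operatorname{val}(h)$ from below, and $p'=p^\star$ to bound it from above. This gives

$$\min_{\Omega\text{ quorum}}h(p_\Omega)\ \le\ \operatorname{val}(h)\ \le\ \max_{\Omega\text{ quorum}}h(p_\Omega). \tag{8}$$

Since the labels are distinct, for $k\ge D$ we also have

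$$g_\Omega-n/k\le\tau_{p_\Omega}\le g_\Omega\quad\text{on }X_k. \tag{9}$$

*Part (a).* By (9) and uniform continuity, $g_\Omega(\xi(p_\Omega))\to\min_Xg_\Omega$ for each of the finitely many quorums. By compactness, the distance from $\xi(p_\Omega)$ to $\operatorname{argmin}_Xf_\Omega$ tends to zero. Now apply (8) to $h=\xi_j$. Each coordinate of $x_i(k)$ is the corresponding coordinate of some point of $X$, so the output is feasible when $X$ is a box.

*Part (b).* Since $g_i\ge0$, (8) and (9) give $\min_\Omega g_\Omega-n/k\le U\le g_{V_r}$ on $X_k$. Hence some quorum $\Omega_k$ satisfies

$$g_{\Omega_k}(x_i'(k))\le\min_Xg_{V_r}+o(1). \tag{10}$$

The regular agents outside $\Omega_k$ contribute at most $(|V_r|-q)D$ to $g_{V_r}(x_i'(k))$. This proves (b). ■

When all objectives coincide, the right side of (10) tends to zero. The second output is therefore consistent as well, and Theorem 3(ii) applies to it.

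*Proof of Theorem 3:* We use a simulation argument in the style of [20].

*Claim.* Fix a pattern on $G$ and a closed set $C$ whose members share a smooth convex objective $f$ with unique minimizer $z$. Using this pattern in every round, the attacker can choose the messages on the corrupted edges entering $C$ so that the outputs in $C$ converge to $z$ almost surely. This holds whatever the other objectives are, and whatever strategy is used on the other corrupted edges.

To prove the claim, let the attacker run a private copy $j^*$ of every agent $j\notin C$, with the program of $j$, the objective $f$ and fresh coins. For $j\in C$, let $j^*$ denote the real agent $j$. For each edge $(l,j)$ with $j\notin C$, the copy $j^*$ is given the message that $l^*$ sends on that edge. On each corrupted edge $(l,i)$ with $i\in C$, the attacker delivers the message of $l^*$.

Now regard $1^*,\dots,n^*$ as $n$ regular agents on $G$, all with objective $f$. Their messages to one another arrive correctly, except on the originally reliable edges from $V\setminus C$ into $C$. Since $C$ is closed, at most $F$ of these edges enter any agent.

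Consider a second attacker, with no adversarial agents, that corrupts exactly these edges. It can reproduce their messages by simulating the rest of the original system, because those messages depend only on the past and on independent coins. The agents $j^*$ then have the same joint law in both executions. Consistency, applied to the second execution, proves the claim.

For (i) and (ii), take a closed set $C$ of size $q$, together with its pattern.

(i) Give the members of $C$ the objective $\|x\|^2$, and the other agents $\|x-\mathbf 1\|^2$. The outputs in $C$ converge to $0$. If $|\Omega|=q+1$, then $f_\Omega$ is minimized at $(|\Omega\setminus C|/|\Omega|)\mathbf 1$, whose coordinates are positive.

(ii) Give the members of $C$ the objective $(\varepsilon/d)\,\mathbf 1^{T}x$, and the other agents $D(1-\mathbf 1^Tx/d)$. Again the outputs in $C$ converge to $0$. The bound follows from

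$$f_{V_r}(0)-f_{V_r}(\mathbf 1)=(|V_r|-q)D-q\varepsilon .$$

(iii) Take two disjoint sets that are closed for the same pattern, and give them the objectives $\|x\|^2$ and $\|x-\mathbf 1\|^2$. The corrupted edges entering the two sets are distinct. The attacker can thus apply the claim to both at once, with independent copies. The outputs converge to $0$ in one set and to $\mathbf 1$ in the other. ■

*Remark 2:* Theorem 3 uses consistency under corrupted links. If only agents can be corrupted and the graph is known, relaying along disjoint paths [12] can do better on some graphs. Theorems 1 and 2 remain valid in that setting, but we do not claim that they are optimal there.

## VI. Numerical example

The numbers in this section are computed from the bounds, not by simulation. Let $F=1$ and $X=[-1,1]$. Take a small ring of $101$ agents and a large ring of $10000$ agents. Each agent hears its $100$ predecessors in its own ring and any $100$ fixed agents of the other ring.

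Let $S$ be a nonempty set that is not $3$-reachable. It must meet the large ring, say in $s$ agents. Each of these has at least $98$ of its $100$ predecessors in $S$. So any $98$ consecutive gaps between members of $S$ along that ring have total length at most $100$. Summing over the $s$ starting points gives $98\cdot10000\le100s$, that is, $s\ge9800$. Any two such sets intersect, so the graph is $3$-robust.

Let $f_i(x)=(x-u_i)^2$, and consider two cases.

- Case 1: $u_i=1$ on the large ring and $u_i=-1$ on the small ring.
- Case 2: the signs are reversed.

With no adversarial agents, the solutions of (1) are $\pm9899/10101\approx\pm0.98$. Every quorum contains at least $9800$ agents of the large ring and at most $101$ others, and $9699/9901>0.979$. By Theorem 1, under every attack on this graph the limit points of Algorithm 1 lie almost surely in $[0.979,1]$ in Case 1, and in $[-1,-0.979]$ in Case 2.

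Now consider any deterministic anonymous broadcast algorithm. By this we mean that all agents run one program, whose only agent-dependent inputs are the local objective and the multisets of received messages. This class includes MSR methods with equal weights and a common initial state.

We apply the symmetry argument of [21]. In both cases, each agent hears $100$ agents of each objective. Without any attack, induction on the rounds shows that the trajectory of an agent depends only on its objective and is the same in both cases. In one of the two cases, the error therefore has limit superior at least $0.98$. So randomization cannot be removed from Theorem 1.

## VII. Conclusion

With up to $F$ corrupted incoming edges per agent, the approximation bound of [1] holds asymptotically on every $(2F+1)$-robust directed graph, with $q(G)$ in place of $n-2F$. No consistent algorithm can improve this number or the resulting worst-case loss. For scalar convex problems, one state and a private coin per agent suffice. An exhaustive algorithm covers continuous objectives on compact sets in any dimension. We have not determined how much time and communication these optimal bounds require.
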